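\documentclass[]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\section}{\large\bf}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\bf}{\thesubsection}{1em}{}[.]
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Ai}{{\rm Ai}}
\newcommand{\Bi}{{\rm Bi}}

\title{\bf\large Spectral edge of matrix-valued lattice Schr\"odinger operators with scalar
disorder in $d\le 3$ and a single particle in a cubic potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $N\times N$ matrix-valued Schr\"odinger operator on $\mathbb Z^d$, $d=1,2,3$, whose
potential at each site is a GOE matrix plus an independent Gaussian scalar of variance $c/N$, with
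$c>0$ fixed. For $c=1$ it is the Hessian of a random elastic manifold at a fixed configuration. The
scalar part does not affect the mean density of states at $N=\infty$, but we show that it controls
the rounding of the spectral edge $E^*$. We prove that the mean density of states has a weak scaling
limit in a window of width $N^{-4/(8-d)}$, and that this limit depends only on $d$. For $d=2$ the
limiting density is $\pi^{-2}[\Ai(-x)^2+\Bi(-x)^2]^{-1}$, the current of one Brownian particle in a
cubic potential. For $d=3$ the limiting integrated density is $1/2\pi$ times the decay rate of one
quantum particle in the same potential. For $N^{-4/(8-d)}\ll E^*-E\ll1$ the exponential tail has a
barrier of order $N(E^*-E)^{(8-d)/4}$, whose constant we obtain for $d=2,3$. For the lattice string
the exponent is thus $7/4$, to be compared with the value $5/4$ found earlier for $c=0$.
\end{abstract}

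\section{Introduction}

Random Schr\"odinger operators with matrix-valued potentials describe disordered conductors with many
channels, and also the small oscillations of an elastic manifold in a random medium
\cite{FLD20,BBM,FLO}. When the size $N$ of the matrices is infinite their density of states (DOS)
solves a self-consistent equation \cite{KP,FLD20} and has a sharp lower edge $E^*$. At finite $N$
this edge is rounded and a tail of rare levels appears below it.

We consider the discrete operator of Ref.~\cite{FLO}, acting on $\ell^2(\mathbb Z^d)\otimes\mathbb R^N$,
\be\label{model}
{\cal H}_{ix,jy}=-t\Delta_{xy}\delta_{ij}+W_{ij}(x)\delta_{xy}\quad,\quad W(x)=H(x)+\xi(x)I .
\ee
Here $t>0$, $\Delta$ is the lattice Laplacian, the $H(x)$ are GOE matrices and the $\xi(x)$ are
centered Gaussian scalars. They are all independent, and are normalized by
\be\label{cov}
\overline{W_{ij}(x)W_{kl}(x')}=\frac1N(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}
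+c\,\delta_{ij}\delta_{kl})\,\delta_{xx'} ,
\ee
the last term being the contribution of $\xi$. A mass term and a disorder strength can be restored by
shifting and rescaling the energy. Our object is the mean DOS $\rho_N$ and its integral,
\be
{\cal N}_N(E)=\rho_N((-\infty,E])=\frac1N\,\overline{{\rm tr}\,[\mathbf 1({\cal H}\le E)]_{00}} ,
\ee
where tr is the trace over the $N$ components.

The scalar part cannot be dropped when ${\cal H}$ is a Hessian. The second derivatives of a
stationary isotropic Gaussian potential have a covariance which is symmetric in all four indices.
The Hessian of an elastic manifold at a fixed configuration is therefore \eqref{model} with $c=1$
\cite{FLD20}. At $N=\infty$ the DOS does not depend on $c$.

The edge at finite $N$ has been studied for $c=0$ and in one dimension. Fyodorov, Le Doussal and
Ossipov \cite{FLO} related the integrated DOS of the continuum operator to the current of a Dyson
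Brownian motion in the potential $E\lambda+\lambda^3/3$, a model due to Allez and Dumaz \cite{AD}.
From the escape of one particle they obtained a barrier $\propto N(E^*-E)^{5/4}$ near the edge. This
model has since been solved at finite $N$ by Fyodorov and Le Doussal \cite{FLD26} in the unitary
class, and by Fyodorov \cite{F26} in the three Dyson classes. Its edge has width $N^{-4/5}$ and is
described by Painlev\'e~I. The same scale was established for random band matrices by Sodin
\cite{Sodin}, see \cite{LZ} for higher dimensions. These exact solutions rely on the Riccati
equation, which is special to $d=1$, and on a gradient structure which holds for $c=0$.

The aim of this paper is to find the edge of the Hessian itself, and more generally of \eqref{model}
with $c>0$. It turns out to be a different edge, which can be computed in closed form in $d=2$ and
$d=3$. Throughout, {\it $d\in\{1,2,3\}$ and the parameters $t>0$, $c>0$ are fixed}.

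Let $\Delta(p)=2\sum_i(\cos p_i-1)$, let $\int_p=\int_{[-\pi,\pi]^d}d^dp/(2\pi)^d$, and let
$I_n(y)=\int_p(y-t\Delta(p))^{-n}$. The Larkin mass $\mu_c>0$ is the solution of $I_2(\mu_c)=1$.
We set
\be
E^*=-\mu_c-I_1(\mu_c)\quad,\quad v=I_3(\mu_c)\quad,\quad
b=2t^2\int_p\frac{\sin^2p_1}{(\mu_c-t\Delta(p))^4},
\ee
\be\label{scale}
\theta=\frac{8-d}{4}\quad,\quad \alpha=\frac{c\,v^{d/4}}{4\pi b^{d/2}}\quad,\quad
\delta_N=\Big(\frac\alpha N\Big)^{1/\theta},
\ee
and we define the rescaled DOS $\nu_N$ by
\be
{\cal N}_N(E^*+\delta_Nx)=v^{-1/2}\,\delta_N^{3/2}\;\nu_N((-\infty,x]).
\ee

The limit is expressed through rooted cubic maps. Let ${\cal C}_k$ be the set, up to isomorphism, of
connected graphs with one vertex of degree one (the root) and $2k-1$ vertices of degree three, with a
cyclic order of the half-edges at each vertex. Loops and multiple edges are allowed. Each
$\gamma\in{\cal C}_k$ has $3k-1$ edges. Put
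\be\label{ak}
a_k=(4\pi)^{k(1-d/2)}\sum_{\gamma\in{\cal C}_k}\int_{\mathbb R_+^{3k-1}}U_\gamma(l)^{1-d/2}
\prod_e e^{-2l_e}dl_e\quad,\quad U_\gamma(l)=\sum_{{\sf T}}\prod_{e\notin{\sf T}}l_e ,
\ee
where ${\sf T}$ runs over the spanning trees of $\gamma$.

\begin{theorem}[scaling limit]\label{th1}
For $d=1,2,3$ there is a unique measure $\nu$ on $\mathbb R$ such that, for all $s>0$,
\be\label{Lambda}
\int e^{-sx}\nu(dx)=\Lambda(s):=\frac{1}{2\sqrt\pi\,s^{3/2}}
+\sum_{k\ge1}\frac{a_k\,s^{k\theta-3/2}}{\Gamma(k\theta-1/2)} .
\ee
For fixed $t,c>0$ one has $\nu_N((-\infty,x])\to\nu((-\infty,x])$ as $N\to\infty$, at every $x$ which
is not an atom of $\nu$.
\end{theorem}

For $d=3$ we need the ground state ${\sf E}_0(\beta)$ of $-d^2/dq^2+q^2+i\sqrt\beta\,q^3$. It is
analytic in $\mathbb C\setminus(-\infty,0]$ and tends to $1$ as $\beta\to0$ \cite{GM}. With principal
powers, set
\be\label{res}
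{\cal E}(z)=-\frac23z^{3/2}+\frac{z^{1/4}}{\sqrt2}\,{\sf E}_0\Big(-\frac{z^{-5/4}}{9\sqrt2}\Big)
\quad,\quad {\rm Im}\,z<0 .
\ee
The substitution $\lambda=\sqrt z+(4z)^{-1/8}q$ shows that ${\cal E}(z)$ is the lowest resonance of
\be\label{osc}
-\frac12\frac{d^2}{d\lambda^2}+\frac{\lambda^3}{3}-z\lambda .
\ee

\begin{theorem}[explicit profiles]\label{th2}
For $d=2$,
\be\label{d2}
\nu(dx)=\frac{dx}{\pi^2\,[\Ai(-x)^2+\Bi(-x)^2]} .
\ee
For $d=3$ and every real $x\ne0$,
\be\label{d3}
\nu((-\infty,x])=-\frac1\pi\,{\rm Im}\,{\cal E}(-x-i0^+).
\ee
\end{theorem}

The density \eqref{d2} is the function of Frisch, Lloyd and Halperin \cite{FL,Hal}. It is the
stationary current of a Brownian particle at unit temperature in the potential $x\lambda+\lambda^3/3$,
and it is also the {\it integrated} DOS of the scalar white noise operator on the line. The right
side of \eqref{d3} is $1/2\pi$ times the decay rate of a quantum particle in the same potential.

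The next result covers energies much further from the edge than $\delta_N$.

\begin{theorem}[barrier]\label{th3}
Fix $t,c>0$. Let $N\to\infty$ and $E\uparrow E^*$ in such a way that $(E^*-E)/\delta_N\to\infty$.
Define $B=B(N,E)$ by
\be
{\cal N}_N(E)=v^{-1/2}\delta_N^{3/2}\exp\Big(-\frac B\alpha\,N\,(E^*-E)^{(8-d)/4}\Big).
\ee
Then $B\to4/3$ for $d=2$ and $B\to24\sqrt2/5$ for $d=3$. For $d=1$ one has
$(6\pi)^{-1/2}\le\liminf B\le\limsup B\le C_1$, where $C_1$ is an absolute constant.
\end{theorem}

Since $E$ may approach $E^*$ arbitrarily slowly, this also describes the upper and lower limits of
$N^{-1}\log{\cal N}_N(E)$ when $N\to\infty$ first and $E\uparrow E^*$ afterwards. We do not determine
the constant for $d=1$. We also do not treat the continuum operator, the case $d\ge4$, or the
pointwise convergence of densities.

Several ingredients of this picture are known in physics. The exponent $(8-d)/4$ comes from the
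optimal fluctuation of Larkin and Ovchinnikov \cite{LO} at the gap edge of an inhomogeneous
superconductor. Meyer and Simons \cite{MS} found $(6-d)/4$ instead, and Skvortsov and Feigel'man
\cite{SF} obtained both as limits of one instanton problem. Theorem~\ref{th3} is a rigorous form of
the Larkin--Ovchinnikov tail for the operator \eqref{model}. Harris and Lubensky \cite{HL} related a
field theory of localization to lattice animals, with critical dimension $8$. The reduction of such
theories by two dimensions goes back to \cite{AIM,PS}, and was proved for branched polymers by
Brydges and Imbrie \cite{BI}. Cardy \cite{Cardy} used it to obtain an Airy scaling function in the
plane, and Br\'ezin, Gross and Itzykson \cite{BGI} used a reduction of the same kind for the DOS in
the lowest Landau level. We are not aware of an earlier derivation of \eqref{d2} or \eqref{d3} as the
edge of a random operator in two or three dimensions.

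Let us explain the origin of the scale \eqref{scale}, and the idea of the proof. At distance $\delta$
from $E^*$ the self-consistent equation has correlation length $\delta^{-1/4}$. The average of $\xi$
over a region of this size is of order $N^{-1/2}\delta^{d/8}$, and it equals $\delta$ when
$\delta\sim\delta_N$. To prove the theorems one must show that the finite $N$ fluctuations of the GOE
part are negligible in comparison, at all orders in $1/N$ at once. We do so by cutting each GOE
diagram along a spanning tree. This turns it into a diagram of the scalar disorder, divided by its
number of spanning trees, and that number is large near the edge. The subsequent reduction of
diagrams to skeletons is in the spirit of \cite{Sodin}.

Section~\ref{sec:trees} gives this argument and the resulting estimate of the $1/N$ expansion. The
three theorems are deduced in Section~\ref{sec:dos}. The appendices contain the passage from lattice
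to continuum diagrams and two classical computations. The letter $C$ denotes constants which depend
only on $d,t,c$.

\section{Discrete model in $d\le3$: expansion over trees}\label{sec:trees}

\subsection{General formalism}

Let $A=\Delta+2d$ be the adjacency matrix. Since $W$ and $-W$ have the same law, $2dt-{\cal H}$ has
the law of $tA+W$. Let $m_n=\int(2dt-E)^n\rho_N(dE)$ and $R=(w-tA)^{-1}$. As series in $1/w$,
\be
\sum_n\frac{m_n}{w^{n+1}}=\sum_{j\ge0}\sum_{x_1,\dots,x_j}R(0,x_1)R(x_1,x_2)\cdots R(x_j,0)\,
\frac1N\overline{{\rm tr}\,W(x_1)\cdots W(x_j)} .
\ee
We write $W=H+\xi$ and apply Wick's theorem. A contraction of the $H$'s is a pairing, together with
a choice of one of the first two terms of \eqref{cov} for each pair. As usual \cite{GJ}, it glues the
sides of a polygon into a rooted map with one face, on a surface which may be non-orientable. A map
with $n_E$ edges and $n_V$ vertices has weight $N^{-(n_E-n_V+1)}$.

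We draw the factors $\xi$ as dangling half-edges, called {\it marks}, placed in the corners of the
map. They are paired, with weight $c/N$ per pair. The root is one more dangling half-edge. Each edge
and each pair of marks carries a site of $\mathbb Z^d$, and the root carries the site $0$. A corner
between two consecutive half-edges with sites $x,x'$ carries $R(x,x')$. The {\it value} of the
diagram is the product over its corners, summed over the sites.

All terms are nonnegative, which justifies the rearrangements below. We obtain
$m_n=\sum_kN^{-k}m_{n,k}$, where $m_{n,k}\ge0$ does not depend on $N$ and vanishes for $n<2k$.
Counting paths and pairings gives $m_n\le(Cn)^{n/2}$, so $\rho_N$ has all exponential moments. With
$w^*=2dt-E^*>0$ we therefore have, for $T>0$,
\be\label{heat}
\int e^{-T(E-E^*)}\rho_N(dE)=\sum_{k\ge0}N^{-k}P_k(T)\quad,\quad
P_k(T)=e^{-w^*T}\sum_nm_{n,k}\frac{T^n}{n!}\ \ge0 .
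\ee
For $\kappa>0$ the sum of the diagrams of order $N^{-k}$, evaluated at $w=w^*+\kappa$, is
\be\label{Gk}
G_k(\kappa)=\sum_n\frac{m_{n,k}}{(w^*+\kappa)^{n+1}}=\int_0^\infty e^{-\kappa T}P_k(T)\,dT .
\ee
The series $\sum_kN^{-k}G_k$ diverges. We will estimate its terms and then sum \eqref{heat}.

\subsection{The limit $N=+\infty$}

The diagrams with $k=0$ are the plane trees without marks. Decomposing a tree at its root shows that
$g=G_0$ satisfies $g=\sum_j[R(gR)^j](0,0)=I_1(\kappa-E^*-g)$. The sums over trees of bounded height
are the iterates of this equation starting from $0$, so $g$ is its smallest solution. Hence
\be
g=I_1(y)\quad,\quad y+I_1(y)=\kappa-E^*\quad,\quad y>\mu_c .
\ee
The convex function $y+I_1(y)$ has its minimum $-E^*$ at $\mu_c$, with second derivative $2v$. As
$\kappa\to0$ this gives $y-\mu_c\sim\sqrt{\kappa/v}$ and $1-I_2(y)\sim2\sqrt{v\kappa}$, so that
\be\label{gprime}
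-g'(\kappa)=\frac{I_2(y)}{1-I_2(y)}\sim\frac1{2\sqrt{v\kappa}} .
\ee
The same formula shows that $-g'(\kappa)\le C\kappa^{-1/2}$ for all $\kappa>0$.

Inserting any number of unmarked subtrees in a corner replaces $R$ by $M=(y-t\Delta)^{-1}$. In
Fourier space define
\be
Q_r(p_1,\dots,p_r)=\int_qM(q)M(q+p_1)\cdots M(q+p_1+\dots+p_r)\quad,\quad
\Pi=Q_1\quad,\quad D=\frac1{1-\Pi} .
\ee
H\"older's inequality gives $0<Q_r\le I_{r+1}(y)$. In particular $\Pi\le I_2(y)<1$, and
\be\label{Qbound}
Q_r\le v\,\mu_c^{2-r}\qquad(r\ge2).
\ee
Moreover $\Pi(0)-\Pi(p)=\frac12\int_q(M(q+p)-M(q))^2$. It follows that $D(p)$ is bounded, uniformly
in $\kappa\le1$, outside any neighbourhood of $p=0$. It also follows that, as $(\kappa,p,p')\to0$,
\be\label{IR}
D(p)\,\omega(p)\to1\quad,\quad Q_2(p,p')\to v\quad,\quad\text{where }\
\omega(p)=2\sqrt{v\kappa}+b|p|^2 .
\ee

\subsection{Cutting the diagrams into trees}

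A {\it skeleton} of order $k\ge1$ is a rooted plane tree with $2k$ paired leaves, in which every
other vertex (a {\it node}) has at least two children. Give momenta $\pm p_i$ to the leaves of the
$i$-th pair. Let $p_{\sf n}$ be the total momentum of the leaves below the node ${\sf n}$, and
$r({\sf n})$ the number of its children. For a function $F$ on the torus put
\be
S_k[F]=\sum_{\rm skeletons}\int_{p_1,\dots,p_k}\prod_{i=1}^kF(p_i)
\prod_{\sf n}D(p_{\sf n})\,Q_{r({\sf n})} ,
\ee
where $Q_{r({\sf n})}$ is evaluated at the momenta of the children of ${\sf n}$.

\begin{lemma}\label{lem:cut}
For all $k\ge1$ and $\kappa>0$ one has $S_k[cD^2]\le G_k(\kappa)\le S_k[cD^2+2D]$.
\end{lemma}

\begin{proof}
Take a diagram of order $k$ whose map has $\tau$ spanning trees, and share its weight equally among
them. Given one of them, transport the orientation of the root along it to every vertex. Then cut
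each of the $n_E-n_V+1$ other edges into a pair of marks. The result is a rooted plane tree with $k$
pairs of marks. It has the same value, because the corners are unchanged and $R$ is symmetric.

Label a pair {\it scalar} if it comes from $\xi$. Otherwise label it {\it straight} or {\it twisted},
according to whether the cut edge respected the orientations. The diagram and its spanning tree can
be recovered from the labelled tree by gluing. Thus $G_k$ is the sum, over plane trees with $k$ pairs
of marks, of the value multiplied by
\be\label{labels}
\sum_{\rm labellings}\frac{c^{\,\#{\rm scalar}}}{\tau} ,
\ee
where only the labellings which produce a map with one face are counted. The labelling in which all
pairs are scalar contributes $c^k$.

Let $n_i$ be the number of vertices whose subtree contains exactly one mark, this mark belonging to
pair $i$. The edges from these vertices to their parents form two chains, one above each mark. If the
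pair is glued, the two chains and the new edge make a path, possibly closed, of $n_i+1$ edges.
Different paths share no edge, and only unmarked subtrees hang from their inner vertices. Deleting
any one edge from each path therefore leaves a spanning tree. Hence
$\tau\ge\prod_{i\ {\rm glued}}(n_i+1)$, and \eqref{labels} lies between
\be
c^k\quad\text{and}\quad\prod_{i=1}^k\Big(c+\frac2{n_i+1}\Big).
\ee

It remains to sum over trees. Summing the unmarked subtrees replaces $R$ by $M$. Consider a remaining
vertex whose parent edge (or root) has site $x$, and whose marks and remaining child edges have sites
$x_1,\dots,x_r$, in this order. Its weight is $M(x,x_1)M(x_1,x_2)\cdots M(x_r,x)$, which is $Q_r$ in
Fourier space. Erasing the vertices with $r=1$ leaves a skeleton. The chain of erased vertices above
a node sums to $\sum_n\Pi^n=D$. The two chains above a pair of marks end at the same site, and they
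sum to
\be
\sum_{n,n'\ge0}c\,\Pi^{n+n'}=cD^2\quad\text{or}\quad
\sum_{n,n'\ge0}\Big(c+\frac2{n+n'+1}\Big)\Pi^{n+n'}=cD^2+2D
\ee
in the lower and in the upper bound respectively.
\end{proof}

Near the edge $D$ is large at small momenta, so $cD^2$ dominates $2D$. This is where $c>0$ is needed.
For GUE blocks the twisted label is absent, and the lemma and all three theorems hold unchanged.

\subsection{Behaviour near the edge and dimensional reduction}

By \eqref{IR} one expects the main contribution to come from binary skeletons, with $Q_2$ replaced by
$v$ and $D$ by $1/\omega$. Let us compute this sum. Attach a root edge above the top node, and join
the two leaf edges of each pair into one edge. This is a bijection from binary skeletons onto the
pairs $(\gamma,{\sf T})$, where $\gamma\in{\cal C}_k$ and ${\sf T}$ is a spanning tree of $\gamma$.
The edges of ${\sf T}$ carry $\omega^{-1}=\int_0^\infty e^{-l\omega}dl$. The other $k$ edges carry
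$\omega^{-2}=\int_0^\infty l\,e^{-l\omega}dl$.

Let $h_l(x)=(4\pi l)^{-d/2}e^{-|x|^2/4l}$. Place the root at the origin, and let $\nabla_ex$ be the
difference of the positions of the two ends of $e$. At fixed lengths $l_e$,
\be\label{gauss}
\int_{\mathbb R^{dk}}\prod_i\frac{d^dp_i}{(2\pi)^d}\,e^{-b\sum_el_e|p_e|^2}
=\int\prod_{\sf n}d^dx_{\sf n}\prod_eh_{bl_e}(\nabla_ex)=(4\pi b)^{-dk/2}\,U_\gamma(l)^{-d/2}.
\ee
The last step is Kirchhoff's theorem $U_\gamma=\det{\sf L}\,\prod_el_e$. Here ${\sf L}$ is the
Laplacian of $\gamma$ with conductances $1/l_e$, with the row and column of the root removed.

The only dependence on ${\sf T}$ is through the factor $\prod_{e\notin{\sf T}}l_e$, whose sum over
${\sf T}$ is again $U_\gamma$. The power $-d/2$ thus becomes $-(d-2)/2$. This is the dimensional
reduction of \cite{AIM,PS}, graph by graph. Allowing an additional weight $\varphi(l_e)$ on each
edge, the sum over binary skeletons is
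\be\label{Ik}
{\cal I}_k[\varphi]=\frac{c^kv^{2k-1}}{(4\pi b)^{dk/2}}\sum_{\gamma\in{\cal C}_k}\int
U_\gamma(l)^{1-d/2}\prod_e\varphi(l_e)\,e^{-2\sqrt{v\kappa}\,l_e}dl_e .
\ee
Since $U_\gamma$ is homogeneous of degree $k$,
\be
{\cal I}_k[1]=a_k\,(\kappa/v)^{1/2}\,(\alpha/\kappa^\theta)^k .
\ee
The following estimate is proved in Appendix~\ref{app:cont}. Its uniformity in $k$ is what gives
access to the barrier.

\begin{lemma}\label{lem:unif}
For every $\epsilon>0$ there is $\kappa_0>0$ such that
\be\label{unif}
e^{-\epsilon k}\,{\cal I}_k[1]\le G_k(\kappa)\le e^{\epsilon k}\,{\cal I}_k[1]
\qquad\text{for all }k\ge1,\ 0<\kappa\le\kappa_0 .
\ee
Moreover $a_k\le C^kk!$ and $G_k(\kappa)\le C^kk!\,\kappa^{1/2-k\theta}$ for all $k\ge1$ and all
$\kappa>0$.
\end{lemma}

\section{Density of states near the edge}\label{sec:dos}

\subsection{Scaling limit}

We prove Theorem~\ref{th1}. By \eqref{heat},
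\be
\Lambda_N(s):=\int e^{-sx}\nu_N(dx)=\sum_{k\ge0}\Lambda_{N,k}(s)\quad,\quad
\Lambda_{N,k}(s)=v^{1/2}\delta_N^{-3/2}N^{-k}P_k(s/\delta_N)\ge0 .
\ee
Put $\hat\Lambda_{N,k}(z)=\int_0^\infty e^{-zs}\Lambda_{N,k}(s)ds=(v/\delta_N)^{1/2}N^{-k}G_k(z\delta_N)$.
For $k\ge1$ and $z>0$, Lemma~\ref{lem:unif} reads
\be\label{hat}
\hat\Lambda_{N,k}(z)=a_k\,z^{1/2-k\theta}\,e^{k\,o(1)}\quad,\quad
\hat\Lambda_{N,k}(z)\le C^kk!\,z^{1/2-k\theta},
\ee
where $o(1)\to0$ as $z\delta_N\to0$, uniformly in $k$. For $k=0$, \eqref{gprime} shows that
$\int_0^\infty s\,e^{-zs}\Lambda_{N,0}(s)ds$ tends to $1/(2\sqrt z)$ and is at most $Cz^{-1/2}$.
Taking $z=1/s$ in this bound and $z=k/s$ in \eqref{hat}, we get for all $N$ and $s$
\be\label{dom}
\int_{s/2}^s\Lambda_{N,0}\le Cs^{-1/2}\quad,\quad
\int_0^s\Lambda_{N,k}\le e^k\hat\Lambda_{N,k}(k/s)\le s^{-1/2}\big(Cs^\theta k^{1-\theta}\big)^k .
\ee

By the continuity theorem for Laplace transforms \cite[XIII.1]{Feller}, the integral of
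$\Lambda_{N,k}$ over a compact interval of $(0,\infty)$ tends to that of the $k$-th term of
\eqref{Lambda}. Since $\theta>1$, the bounds \eqref{dom} are summable in $k$. Hence the integrals of
$\Lambda_N$ over such intervals tend to those of $\Lambda$. The functions $\Lambda_N$ are positive
and convex, so $\Lambda_N\to\Lambda$ locally uniformly.

The moment generating functions of the finite measures $e^{-x}\nu_N(dx)$ thus converge near the
origin. These measures therefore converge weakly, to a limit $e^{-x}\nu(dx)$ which is determined by
its generating function \cite{Curtiss}. Since $\Lambda_N(s)$ is bounded in $N$ for every $s>0$,
uniform integrability gives \eqref{Lambda} for all $s>0$. Testing against the bounded function
$x'\mapsto e^{x'}\mathbf 1(x'\le x)$ completes the proof. \qed

\medskip
To invert \eqref{Lambda} we use the following fact, proved in Appendix~\ref{app:rem}.

\begin{lemma}\label{lem:ML}
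Let $1<\theta<2$, and let $\chi$ be a positive measure on $(0,\infty)$ whose moments $\chi_j$ satisfy
$\sup_j(\chi_j/j!)^{1/(j+1)}<\infty$. There is a finite positive measure $\sigma$ on $\mathbb R$ such
that, for non-real $z$ and for $s>0$,
\be\label{ML}
\int\frac{\sigma(dx)}{x+z}=\int\frac{z^{\theta-1}}{z^\theta-r}\,\chi(dr)\quad,\quad
\int e^{-sx}\sigma(dx)=\sum_{j\ge0}\frac{\chi_j\,s^{\theta j}}{\Gamma(1+\theta j)} .
\ee
\end{lemma}

\subsection{Explicit solution for $d=2$}

Here $\theta=3/2$ and $U_\gamma$ disappears from \eqref{ak}, so that $a_k=2^{1-3k}|{\cal C}_k|$. The
numbers ${\sf c}_k=|{\cal C}_k|$ obey a classical recursion, recalled in Appendix~\ref{app:rem}:
\be\label{rec}
{\sf c}_1=1\quad,\quad{\sf c}_k=(6k-8)\,{\sf c}_{k-1}+\sum_{i=1}^{k-1}{\sf c}_i{\sf c}_{k-i}\quad(k\ge2).
\ee
It says that $f=\sqrt y+\sum_k(-1)^{k-1}a_k\,y^{(1-3k)/2}$ solves $f^2-f'=y$ as a formal series. The
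solution of this form is unique, so it is the asymptotic series of $-\Ai'(y)/\Ai(y)$. Set
\be
\Phi(\zeta)=-\frac{\Ai'(y)}{\sqrt y\,\Ai(y)}-1\quad,\quad y=\zeta^{2/3}\quad,\quad|\arg\zeta|\le\pi .
\ee
In the sector $|\arg y|\le2\pi/3$ the function $\Ai$ has no zeros and its asymptotic expansion is
uniform. So $\Phi$ is analytic up to both sides of the cut, is $O(|\zeta|^{-1/3})$ at the origin, and
satisfies $\Phi\sim\sum_k(-1)^{k-1}a_k\zeta^{-k}$ at infinity.

Since $\Ai(e^{2\pi i/3}z)$ is proportional to ${\cal A}(z)=\Ai(z)-i\Bi(z)$, we have
\be\label{PhiA}
1+\Phi(e^{i\pi}z^{3/2})=\frac{{\cal A}'(z)}{\sqrt z\,{\cal A}(z)}\quad,\quad-\pi\le\arg z\le0 .
\ee
On the real axis the Wronskian gives ${\rm Im}({\cal A}'/{\cal A})=-1/(\pi|{\cal A}|^2)$. Cauchy's
formula around the cut then yields
\be\label{chi2}
\Phi(\zeta)=\int_0^\infty\frac{\chi(dr)}{\zeta+r}\quad,\quad
\chi(dr)=\frac{r^{-1/3}\,dr}{\pi^2\,|{\cal A}(r^{2/3})|^2} .
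\ee
The density of $\chi$ behaves as $e^{-4r/3}/\pi$ at infinity. Expanding \eqref{chi2} at large $\zeta$
gives $\chi_{k-1}=a_k$, and in particular
\be\label{growth2}
(a_k/k!)^{1/k}\to3/4 .
\ee

Let $\sigma$ be given by Lemma~\ref{lem:ML}. Comparing \eqref{ML} with \eqref{Lambda} shows that
$\nu(dx)=\pi^{-1}x_+^{1/2}dx+\sigma(dx)$. By \eqref{PhiA} and \eqref{chi2},
\be
\int\frac{\sigma(dx)}{x+z}=\sqrt z-\frac{{\cal A}'(z)}{{\cal A}(z)}\quad,\quad{\rm Im}\,z<0 .
\ee
The right side is continuous up to the real axis. Stieltjes inversion at $z=-x-i0^+$ shows that
$\sigma$ has density $\pi^{-2}|{\cal A}(-x)|^{-2}-\pi^{-1}x_+^{1/2}$. This proves \eqref{d2}. \qed

\subsection{Explicit solution for $d=3$}

Here $\theta=5/4$. We use a theorem of Grecchi and Martinez \cite[Eq.~(2.3) and Theorem 2.2]{GM}. It
states that for $\beta\notin(-\infty,0]$
\be
{\sf E}_0(\beta)=1+\beta\int_0^\infty\frac{\varrho(r)\,dr}{1+\beta r},
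\ee
where $\varrho$ is positive, integrable and real analytic on $(0,\infty)$, with
$\log\varrho(r)\sim-8r/15$ at infinity. The expansion of this formula in powers of $\beta$ is the
Rayleigh--Schr\"odinger series. Inserting it in \eqref{res} gives
\be\label{Erep}
{\cal E}(z)=-\frac23z^{3/2}+\frac{z^{1/4}}{\sqrt2}-\int\frac{z^{1/4}}{z^{5/4}-r}\,\chi(dr)
\quad,\quad\chi(dr)=\frac{\varrho(9\sqrt2\,r)}{\sqrt2}\,dr .
\ee

To find the moments of $\chi$ we write the same perturbation series with Feynman graphs. Put
$\lambda=\sqrt z-u$ in \eqref{osc}. The potential becomes $-\frac23z^{3/2}+\sqrt z\,u^2-u^3/3$, and
the Hellmann--Feynman formula gives ${\cal E}'(z)=-\sqrt z+\langle u\rangle$ order by order.

By the usual Feynman rules \cite{BW,Simon}, the formal series of $\langle u\rangle$ is the sum of the
connected graphs with one external leg, with propagator $(2\sqrt z+p^2)^{-1}$ in one dimension. The
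factor $1/3$ cancels the three rotations of each vertex, so each element of ${\cal C}_k$ appears with
weight one. By \eqref{gauss} in dimension one with $b=1$, its amplitude is
$(4\pi)^{-k/2}\int U_\gamma^{-1/2}\prod_ee^{-2\sqrt z\,l_e}dl_e$. These are the integrals \eqref{ak}
for $d=3$. Hence, as formal series,
\be
{\cal E}'(z)=-\sqrt z+\sum_{k\ge1}a_k\,z^{1/2-5k/4}.
\ee
Comparison with \eqref{Erep}, together with the tail of $\varrho$, gives
\be\label{growth3}
a_1=\frac{\sqrt2}{8}\quad,\quad a_{j+2}=\Big(1+\frac{5j}4\Big)\chi_j\quad,\quad
(a_k/k!)^{1/k}\to\frac{5}{24\sqrt2} .
\ee

The Laplace transform of $x\mapsto\nu((-\infty,x])$ is $\Lambda(s)/s$. We use \eqref{growth3},
Lemma~\ref{lem:ML} and $\Gamma(\frac54)\Gamma(\frac34)=\pi\sqrt2/4$ to invert it:
\be
\nu((-\infty,x])\,dx=\Big(\frac{2}{3\pi}x_+^{3/2}+\frac1{2\pi}x_+^{1/4}\Big)dx+\sigma(dx).
\ee
These three terms are $-\pi^{-1}{\rm Im}$ of the three terms of \eqref{Erep} at $z=-x-i0^+$. The
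boundary values are continuous for $x\ne0$, because $\varrho$ is analytic. Since $\nu((-\infty,x])$
is monotone, \eqref{d3} holds at every $x\neq0$. This completes the proof of Theorem~\ref{th2}. \qed

\subsection{Legendre transform and the barrier}

We now prove Theorem~\ref{th3}. The input is a pair of constants $0<B_-\le B_+<\infty$ such that
\be\label{Bpm}
1/B_+\le\liminf_k\,(a_k/k!)^{1/k}\le\limsup_k\,(a_k/k!)^{1/k}\le1/B_- .
\ee
By \eqref{growth2} and \eqref{growth3} we can take $B_\pm=4/3$ for $d=2$ and $B_\pm=24\sqrt2/5$ for
$d=3$.

For $d=1$ we display the dimension in \eqref{ak} as a superscript. The Cauchy--Schwarz inequality
gives $(a_k^{(1)})^2\le a_k^{(0)}a_k^{(2)}$ and $(a_k^{(2)})^2\le a_k^{(1)}a_k^{(3)}$. Counting binary
skeletons with the Catalan numbers gives $a_k^{(0)}=(4\pi)^k2^{1-4k}\,{\rm Cat}_{2k-1}\,(2k-1)!!$, so
that $(a_k^{(0)}/k!)^{1/k}\to8\pi$. Thus \eqref{Bpm} holds with $B_-=(6\pi)^{-1/2}$ and
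$B_+=5\sqrt2/27$.

\medskip
{\bf Laplace transform}. Let $X=(E^*-E)/\delta_N$, so that $X\to\infty$ and $X\delta_N\to0$. The
quantity to estimate is $B=-X^{-\theta}\log\nu_N((-\infty,-X])$. For $u>0$ define the convex functions
\be
f_N(u)=X^{-\theta}\log\Lambda_N(uX^{\theta-1})\quad,\quad
\psi_\pm(u)=\max_{y\ge0}\,(uy-B_\pm y^\theta).
\ee
Fix $u$, and put $s=uX^{\theta-1}$, $z_k=k\theta/s$ and
$k_\pm=(s^\theta/(B_\pm\theta^\theta))^{1/(\theta-1)}$. Then $(\theta-1)k_\pm=X^\theta\psi_\pm(u)$. By
Stirling's formula, for $1\le k=O(X^\theta)$,
\be\label{stir}
e^{z_ks}\,k!\,B_\pm^{-k}\,z_k^{1/2-k\theta}=(ek_\pm/k)^{(\theta-1)k}\,e^{O(\log X)} .
\ee
The first factor on the right is largest at $k=k_\pm$, where it equals $e^{X^\theta\psi_\pm(u)}$.

For an upper bound, choose $K$ so large that, by \eqref{dom}, the terms $k=0$ and $k>KX^\theta$
contribute $O(1)$ to $\int_{s/2}^s\Lambda_N$. For the other terms $z_k\delta_N\to0$ uniformly, and
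$\int_0^s\Lambda_{N,k}\le e^{z_ks}\hat\Lambda_{N,k}(z_k)$. From \eqref{hat}, \eqref{Bpm} and
\eqref{stir} we get $\int_{s/2}^s\Lambda_N\le\exp[X^\theta(\psi_-(u)+o(1))]$. The value of a convex
function at the center of an interval is at most its mean over the interval. As $u$ is arbitrary and
$\psi_-$ is continuous, $\limsup f_N(u)\le\psi_-(u)$.

For a lower bound, take $k=\lceil k_+\rceil$ and consider the probability measure
$e^{-z_kr}\Lambda_{N,k}(r)dr/\hat\Lambda_{N,k}(z_k)$. By \eqref{hat}, the mean of $e^{hz_kr}$ is
$(1-h)^{-k\theta}e^{o(k)}$ for each $h\in(-1,1)$. By the exponential Chebyshev inequality, the measure
concentrates on $r=s(1+o(1))$. With \eqref{Bpm} and \eqref{stir}, this yields points $u_N\to u$ such
that $\liminf f_N(u_N)\ge\psi_+(u)$.

By convexity, every subsequence of $(f_N)$ therefore has a further subsequence which converges locally
uniformly on $(0,\infty)$. Its limit $f$ is convex and satisfies $\psi_+\le f\le\psi_-$.

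\medskip
{\bf Tail}. The inequality $\nu_N((-\infty,-X])\le e^{-sX}\Lambda_N(s)$ gives
\be
\liminf B\ge\max_u\,(u-\psi_-(u))=B_- .
\ee
For the converse, pass to a subsequence with limit $f$. Let $u$ be a point where $f$ is
differentiable and $f'(u)>1$. By Chebyshev's inequality again, the probability measure
$e^{-sx}\nu_N(dx)/\Lambda_N(s)$ concentrates on $x=-(f'(u)+o(1))X$, which lies below $-X$. Removing
the factor $e^{-sx}$, we find along this subsequence
\be\label{last}
\limsup B\le uf'(u)-f(u).
\ee

For $d=2,3$ we have $f=\psi_\pm$. The right side of \eqref{last} is then $B_\pm f'(u)^\theta$, and we
let $f'(u)\downarrow1$. For $d=1$ we have $f(0^+)=0$, so $f'(u)\ge f(u)/u\ge\psi_+(u)/u$. This exceeds
$1$ for all $u\ge u_0$, where $u_0$ is an absolute constant. Choosing $u\in[u_0,2u_0]$, the right side
of \eqref{last} is at most $f(2u)\le\psi_-(4u_0)=:C_1$. \qed

\appendix
\titleformat{\section}{\large\bf}{Appendix \thesection.}{1em}{}

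\section{Comparison of lattice and continuum diagrams}\label{app:cont}

We prove Lemma~\ref{lem:unif}. There are at most $16^k(2k-1)!!\le32^kk!$ binary skeletons, and hence
at most as many maps in ${\cal C}_k$. Also
$\prod_e\min(1,l_e)\le U_\gamma\le\prod_e(1+l_e)$. Since $|1-d/2|\le1/2$, this gives $a_k\le C^kk!$.

\subsection{Weights on short edges}

Let $\varphi\ge0$ be bounded, with a limit $\varphi_\infty>0$ at infinity. We claim that, as
$\kappa\to0$,
\be\label{weights}
{\cal I}_k[\varphi]=(\varphi_\infty+o(1))^{3k-1}\,{\cal I}_k[1],\qquad\text{uniformly in }k .
\ee
Rescale the lengths in \eqref{Ik} by $\sqrt{v\kappa}$, and fix all of them except one, $l$. As a
function of $l$, $U_\gamma$ is proportional to $\eta+(1-\eta)l$ for some $\eta\in[0,1]$. This lies
between $\min(1,l)$ and $\max(1,l)$. The probability density proportional to
$U_\gamma^{1-d/2}e^{-2l}$ is thus at most $C(l^{-1/2}+l^{1/2})e^{-2l}$.

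By dominated convergence, the mean of $\varphi(l/\sqrt{v\kappa})$ under this density is
$\varphi_\infty+o(1)$. This holds uniformly in the graph, the edge and the other lengths. Removing the
weights one edge at a time proves \eqref{weights}.

\subsection{Lower bound}

Fix $\epsilon\in(0,1)$. By \eqref{IR} there is $p_0\in(0,\pi)$ such that $D\ge(1-\epsilon)/\omega$ and
$Q_2\ge(1-\epsilon)v$ when $\kappa$ is small and the momenta lie in $[-p_0,p_0]^d$. The integrand of
$S_k[cD^2]$ is positive. We keep only the binary skeletons, and only those $p_i$ for which all edge
momenta $p_e$, computed in $\mathbb R^d$, lie in this cube.

At fixed lengths, the integrand on the left of \eqref{gauss} defines a centered Gaussian measure.
Each component of $p_e$ has variance at most $1/(2bl_e)$, because the quadratic form dominates its
term $bl_e|p_e|^2$. \v{S}id\'ak's inequality \cite{Sidak} states that
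${\rm Prob}(|Y_j|\le y_j\text{ for all }j)\ge\prod_j{\rm Prob}(|Y_j|\le y_j)$ for any centered
Gaussian vector $(Y_j)$. Our restriction therefore retains at least a fraction
$\prod_e\varphi_-(l_e)$ of \eqref{gauss}, with $\varphi_-(l)={\rm erf}(p_0\sqrt{bl})^d$. By
Lemma~\ref{lem:cut},
\be\label{low}
G_k\ge(1-\epsilon)^{6k}\,{\cal I}_k[\varphi_-].
\ee

\subsection{Upper bound}

Replace each node with $r\ge3$ children by a left comb of $r-1$ binary nodes joined by $r-2$ new
edges. The skeleton can be recovered from the resulting binary skeleton and its set of new edges. By
\eqref{Qbound}, $Q_r\le v^{r-1}(v\mu_c)^{-(r-2)}$, so we may give weight $v$ to each binary node and
$1/(v\mu_c)$ to each new edge. Also $cD^2+2D\le c(D+1/c)^2$. With $D_+=D+\max(1/c,1/(v\mu_c))$,
Lemma~\ref{lem:cut} gives
\be\label{binary}
G_k\le c^kv^{2k-1}\sum_{\rm binary\ skeletons}\int_{p_1,\dots,p_k}\prod_iD_+(p_i)^2
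\prod_{\sf n}D_+(p_{\sf n}).
\ee

Fix $\epsilon>0$, and choose $l_0$ so large that
$\big(\sum_{n\in\mathbb Z}e^{-2\pi^2bl_0n^2/3}\big)^d\le1+\epsilon$. By \eqref{IR} and the boundedness
of $D$ away from the origin, there is $K_1$ such that $D_+^j\le(1+\epsilon)\omega^{-j}+K_1$ on
$[-\pi,\pi]^d$, for $j=1,2$ and all small $\kappa$. The function $\omega$ is bounded on this cube. So
there is $K_2$, independent of $\kappa$, such that
\be\label{schw}
D_+(p)^j\le\int_{l_0}^\infty\varphi_+(l)\,l^{j-1}e^{-l\omega(p)}dl\quad,\quad
\varphi_+(l)=1+\epsilon+K_2\mathbf 1(l\le2l_0).
\ee
In \eqref{schw} we bound $e^{-bl|p|^2}$ by its periodization
$\sum_{x\in\mathbb Z^d}h_{bl}(x)e^{-ip\cdot x}$. The bound then holds for all momenta modulo $2\pi$.

At fixed lengths, the momentum integral in \eqref{binary} becomes the middle expression of
\eqref{gauss}, with the positions summed over $\mathbb Z^d$ instead of integrated. By Poisson
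summation, the ratio of this sum to the integral is
\be
\Big(\sum_{n\in\mathbb Z^{2k-1}}e^{-4\pi^2b\;n\cdot{\sf L}^{-1}n}\Big)^d .
\ee
All degrees are at most three and all lengths are at least $l_0$, so ${\sf L}\le6/l_0$. The ratio is
thus at most $(1+\epsilon)^{2k-1}$, and
\be\label{up}
G_k\le(1+\epsilon)^{2k}\,{\cal I}_k[\varphi_+].
\ee
Since $\epsilon$ is arbitrary, \eqref{weights}, \eqref{low} and \eqref{up} prove \eqref{unif}.

Finally, take the $\kappa_0$ which corresponds to $\epsilon=1$ in \eqref{unif}. The last bound of the
lemma follows for $\kappa\le\kappa_0$. For $\kappa\ge\kappa_0$ we use that the series \eqref{Gk} has
nonnegative terms and starts at $n\ge2k$:
\be
G_k(\kappa)\le G_k(\kappa_0)\Big(\frac{w^*+\kappa_0}{w^*+\kappa}\Big)^{2k+1}\le C^kk!\,\kappa^{-2k-1}.
\ee
As $\theta<2$, this is at most $C^kk!\,\kappa^{1/2-k\theta}$ with a larger $C$. \qed

\section{Reminder on Mittag-Leffler functions and cubic maps}\label{app:rem}

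\subsection{Proof of Lemma~\ref{lem:ML}}

Fix $r>0$. In the plane cut along $(-\infty,0]$, the function $z^{\theta-1}/(z^\theta-r)$ has a single
pole, at $z=r^{1/\theta}$, with residue $1/\theta$. It vanishes at the origin and behaves as $1/z$ at
infinity. At $z=-x-i0^+$ with $x>0$ its imaginary part is
\be
\frac{-\sin(\pi\theta)\;r\,x^{\theta-1}}{|x^\theta-re^{i\pi\theta}|^2}>0 .
\ee
By Cauchy's formula it therefore equals $\int\sigma_r(dx)/(x+z)$, where $\sigma_r$ is a probability
measure on $[-r^{1/\theta},\infty)$. It follows that
$\int e^{-sx}\sigma_r(dx)=\sum_jr^js^{\theta j}/\Gamma(1+\theta j)$, since both sides have the same
Laplace transform in $s$ for $z>r^{1/\theta}$. Take $\sigma=\int\sigma_r\,\chi(dr)$ and apply Fubini's
theorem. The series in \eqref{ML} converges because $\theta>1$. \qed

\subsection{The recursion \eqref{rec}}

From a map of ${\cal C}_k$ delete the root edge and its two ends. This frees two half-edges, which are
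ordered by the cyclic order of the deleted vertex. They belong to the same edge only if $k=1$.
Otherwise, end each of them with a vertex of degree one.

If the graph is now disconnected, we get an ordered pair in ${\cal C}_i\times{\cal C}_{k-i}$ with
$1\le i\le k-1$. If it is connected, take the first new vertex as the root. Erase the second one
together with its edge, and merge the two edges which that edge met. This gives a map of
${\cal C}_{k-1}$ with a chosen side of one of its $3k-4$ edges. Both operations are reversible, which
proves \eqref{rec}.

\end{document}
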